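# A Short Proof of Local Duality and Strong Regularity in Convex Quadratic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [15], Qi characterized the primal and dual strong second-order sufficient conditions (SSOSC) of convex quadratic semidefinite programming (QSDP) by constraint nondegeneracy. He also showed that five conditions on a KKT triple of such a problem are equivalent: strong regularity, the primal SSOSC with primal nondegeneracy, nonsingularity of Clarke's Jacobian of the KKT map, primal and dual nondegeneracy, and nonsingularity of the B-subdifferential of that map. We give a short proof of these results under the same assumptions. Nondegeneracy is sufficient because of one elementary inequality between two complementary pairs of matrices. It is necessary because its failure produces a segment of KKT triples of a nearby problem. The only advanced tool is Clarke's inverse function theorem. We use no formula for the derivatives of the projection onto the semidefinite cone, no second-order optimality theory and no growth condition.

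**Key words:** Quadratic semidefinite programming, constraint nondegeneracy, strong second-order sufficient condition, strong regularity, generalized Jacobian.

**AMS subject classification:** 90C22, 90C31, 49J52

## 1 Introduction

Strong regularity in the sense of Robinson [16] is well understood in nonlinear semidefinite programming (NSDP). Building on the perturbation theory of Bonnans and Shapiro [2], Sun [17] characterized it at a local minimizer by the strong second-order sufficient condition (SSOSC) and constraint nondegeneracy. For linear problems, Chan and Sun [3] replaced the SSOSC by the dual nondegeneracy of [1] and showed that it is enough to test the B-subdifferential of the KKT map. Their theorem was extended to convex quadratic objectives by Qi [15] and to symmetric cones by Kong, Tunçel and Xiu [12].

Our motivation is the distance between Qi's theorem and its proof. The criterion says only that two homogeneous linear systems have no nonzero solution. The proof relies on Sun's theorem, and hence on second-order perturbation theory, and on a block description of the generalized Jacobians of a matrix projection. Later treatments of strong regularity [4, 10, 13] work with coderivatives or related objects. We show that Qi's theorem needs none of this.

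To state the results, consider

$$
(NSDP)\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathcal S^n_+ . \tag{1}
$$

Here $\mathcal X$ is a Euclidean space, and $f,h,g$ are $C^2$ maps into $\mathbb R$, $\mathbb R^m$ and the space $\mathcal S^n$ of real symmetric matrices. Matrices carry the trace inner product and the Frobenius norm, and $\mathcal S^n_+=\{X\mid X\succeq0\}$. With $L(x,y,S):=f(x)-y^Th(x)-\langle S,g(x)\rangle$, the Wolfe dual is

$$
(NSDD)\qquad \max_{x,y,S}\ L(x,y,S)\quad\text{s.t.}\quad \nabla_xL(x,y,S)=0,\quad S\in\mathcal S^n_+ . \tag{2}
$$

The *convex QSDP* is the special case

$$
(QSDP)\qquad \min_{X\in\mathcal S^n}\ \tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle\quad\text{s.t.}\quad \mathcal AX=b,\quad X\in\mathcal S^n_+ , \tag{3}
$$

where $\mathcal A$ is linear and the linear operator $\mathcal Q$ is self-adjoint and positive semidefinite.

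Call $(X,S)$ a *complementary pair* if $X,S\succeq0$ and $\langle X,S\rangle=0$. For positive semidefinite matrices the last condition is the same as $XS=0$. A *KKT triple* is a point $z=(x,y,S)$ such that

$$
\nabla_xL(z)=0,\qquad h(x)=0,\qquad (g(x),S)\text{ is complementary}. \tag{4}
$$

Let $N$ denote the normal cone and $\Pi$ the projection onto $\mathcal S^n_+$, and put $\mathcal S^n_-:=-\mathcal S^n_+$. Then (4) can be written as the generalized equation

$$
0\in\big(\nabla_xL(z),\ h(x),\ -g(x)\big)+\{0\}\times\{0\}\times N_{\mathcal S^n_-}(-S), \tag{5}
$$

or as the equation

$$
F(z):=\big(\nabla_xL(z),\ h(x),\ g(x)-\Pi(g(x)-S)\big)=0. \tag{6}
$$

At a KKT triple $\bar z$ of the convex QSDP, Qi [15, Thms. 3.7 and 3.10] obtained the dualities

$$
\text{primal SSOSC}\iff\text{dual nondegeneracy}, \tag{7}
$$

$$
\text{dual SSOSC}\iff\text{primal nondegeneracy and }\mathcal Q\succ0. \tag{8}
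$$

His analysis culminates in [15, Thm. 3.14], which we take as the main theorem. In view of (7), it states that

$$
\begin{aligned}
\text{primal and dual nondegeneracy}
&\iff \bar z\text{ is a strongly regular solution of (5)}\\
&\iff \text{every element of }\partial F(\bar z)\text{ is nonsingular}\\
&\iff \text{every element of }\partial_BF(\bar z)\text{ is nonsingular}.
\end{aligned} \tag{9}
$$

We prove (7) and (8) in Thm. 3.3 and the main theorem in Thm. 3.6. We do not assume strict complementarity, a constraint qualification or surjectivity of $\mathcal A$.

The dualities are linear algebra, and our proof of them is a condensed form of Qi's. The simplification lies in (9). Any two complementary pairs $(X,S)$ and $(X',S')$ with eigenvalues at most $c$ satisfy

$$
\|(X'-X)S\|^2+\|X(S'-S)\|^2+c^2\langle X'-X,\ S'-S\rangle\le0. \tag{10}
$$

This inequality survives differentiation, limits and convex combinations of Jacobians. It therefore controls all of Clarke's Jacobian of $\Pi$, although no element of that set is ever computed.

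Section 2 contains the definitions. Section 3 contains the proofs, first for the statements that hold for every NSDP and then for the convex QSDP. In Section 4 we compare the argument with earlier ones and identify the ideas it borrows. Section 5 concludes.

## 2 Nondegeneracy, Second-Order Conditions and Generalized Jacobians

Fix a KKT triple $\bar z=(\bar x,\bar y,\bar S)$ of (1). Writing $\mathcal J$ for the Jacobian, put

$$
\bar X:=g(\bar x),\qquad \mathcal Q:=\nabla_{xx}L(\bar z),\qquad \mathcal A:=\mathcal Jh(\bar x),\qquad \mathcal B:=\mathcal Jg(\bar x).
$$

This agrees with the notation of (3), where $\mathcal B$ is the identity.

### 2.1 Constraint Nondegeneracy

Let $T$ denote the tangent cone, and let $\operatorname{lin}$ denote the largest subspace contained in a convex cone.

**Definition 2.1** [2] *A constraint $G(u)\in\mathcal K$, with $G$ of class $C^1$ and $\mathcal K$ closed and convex, is nondegenerate at a feasible point $\bar u$ if the range of $\mathcal JG(\bar u)$ and $\operatorname{lin}T_{\mathcal K}(G(\bar u))$ together span the target space. Primal nondegeneracy is this property for $(h(x),g(x))\in\{0\}\times\mathcal S^n_+$ at $\bar x$. Dual nondegeneracy is this property for $(\nabla_xL(z),S)\in\{0\}\times\mathcal S^n_+$ at $\bar z$.*

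For $Z\succeq0$, let $R_Z$ be the orthogonal projector onto $\ker Z$. If $K\in\mathcal S^n$ and $ZK=0$, then $K=R_ZKR_Z$. Hence

$$
ZK=0,\quad t\ge\|K\|\quad\Longrightarrow\quad (Z,\ tR_Z+K)\text{ is complementary}. \tag{11}
$$

The normal cone to $\mathcal S^n_+$ at $Z$ is $\{-K\mid (Z,K)\text{ is complementary}\}$. By (11), its span is $\{K\in\mathcal S^n\mid ZK=0\}$. The tangent cone is the polar of the normal cone, so this span is the orthogonal complement of $\operatorname{lin}T_{\mathcal S^n_+}(Z)$.

Taking orthogonal complements in Definition 2.1, we see that primal nondegeneracy means

$$
\mathcal A^*\eta+\mathcal B^*K=0,\quad \bar XK=0\quad\Longrightarrow\quad(\eta,K)=0, \tag{P}
$$

where $(\eta,K)\in\mathbb R^m\times\mathcal S^n$. The Jacobian of the dual constraint is $(d,\eta,K)\mapsto(\mathcal Qd-\mathcal A^*\eta-\mathcal B^*K,\ K)$. The orthogonal complement of its range is $\{(d,\mathcal Bd)\mid \mathcal Qd=0,\ \mathcal Ad=0\}$. Thus dual nondegeneracy means

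$$
\mathcal Qd=0,\quad \mathcal Ad=0,\quad(\mathcal Bd)\bar S=0\quad\Longrightarrow\quad d=0. \tag{D}
$$

### 2.2 Primal and Dual SSOSC

Since $\bar X\bar S=0$, there is an orthogonal matrix $P=[P_\alpha,P_\beta,P_\gamma]$ in which $P_\alpha$ spans the range of $\bar X$ and $P_\gamma$ spans the range of $\bar S$. With $\dagger$ denoting the pseudo-inverse, the two *sigma* terms are

$$
\Upsilon_p(H):=2\langle\bar S,H\bar X^\dagger H\rangle,\qquad \Upsilon_d(K):=2\langle\bar X,K\bar S^\dagger K\rangle .
$$

They are used on the subspaces

$$
\mathcal L_p:=\{H\in\mathcal S^n\mid[P_\beta,P_\gamma]^THP_\gamma=0\},\qquad
\mathcal L_d:=\{K\in\mathcal S^n\mid[P_\alpha,P_\beta]^TKP_\alpha=0\}.
$$

Let $\operatorname{app}(\bar y,\bar S):=\{d\in\mathcal X\mid\mathcal Ad=0,\ \mathcal Bd\in\mathcal L_p\}$.

**Definition 2.2** [15, Defs. 2.3 and 2.4] *The primal SSOSC holds at $\bar z$ if*

$$
\langle d,\mathcal Qd\rangle+\Upsilon_p(\mathcal Bd)>0\qquad\forall\ 0\ne d\in\operatorname{app}(\bar y,\bar S). \tag{12}
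$$

*The dual SSOSC holds at $\bar z$ if $\mathcal Q$ is nonsingular and, with $w:=\mathcal A^*\eta+\mathcal B^*K$,*

$$
\langle w,\mathcal Q^{-1}w\rangle+\Upsilon_d(K)>0\qquad\forall\ 0\ne(\eta,K)\in\mathbb R^m\times\mathcal L_d. \tag{13}
$$

Only the sign and the zeros of the sigma terms matter in Section 3.

**Lemma 2.3** *Both sigma terms are nonnegative. For $H,K\in\mathcal S^n$,*

$$
H\bar S=0\iff H\in\mathcal L_p\text{ and }\Upsilon_p(H)=0,
$$

$$
\bar XK=0\iff K\in\mathcal L_d\text{ and }\Upsilon_d(K)=0.
$$

**Proof.** We have $\Upsilon_p(H)=2\|(\bar X^\dagger)^{1/2}H\bar S^{1/2}\|^2$, which vanishes exactly when $P_\alpha^THP_\gamma=0$. Together with $H\in\mathcal L_p$, this says that $P^THP_\gamma=0$, that is, $H\bar S=0$. Exchanging $\bar X$ and $\bar S$ gives the claims about $\Upsilon_d$. $\square$

### 2.3 Generalized Jacobians and Strong Regularity

For a locally Lipschitz map $\Xi$, the set $\partial_B\Xi(u)$ consists of the limits of $\mathcal J\Xi(u_k)$ along points of differentiability $u_k\to u$. Its convex hull is Clarke's Jacobian $\partial\Xi(u)$.

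**Theorem 2.4** (Clarke [5, Thm. 7.1.1]) *Let $\Xi$ be a locally Lipschitz map of a Euclidean space into itself, and suppose that every element of $\partial\Xi(u)$ is nonsingular. Then $\Xi$ maps a neighborhood of $u$ bijectively onto a neighborhood of $\Xi(u)$, with a Lipschitz inverse.*

We use three textbook properties of $\Pi$. It is nonexpansive. A pair $(X,S)$ is complementary if and only if $X=\Pi(X-S)$. Finally, $\Pi(M)=\frac12\big(M+(M^2)^{1/2}\big)$. The square root is smooth on positive definite matrices, so $\Pi$ is differentiable at every nonsingular $M$.

Put $\bar M:=\bar X-\bar S$. If $F$ is differentiable at $(x,y,S)$, then varying $S$ alone shows that $\Pi$ is differentiable at $g(x)-S$. The ordinary chain rule therefore applies at such points. The Jacobians of $\Pi$ are bounded, so we may pass to limits along subsequences and then take convex combinations. It follows that every $W\in\partial F(\bar z)$ has the form

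$$
W(d,\eta,K)=\big(\mathcal Qd-\mathcal A^*\eta-\mathcal B^*K,\ \ \mathcal Ad,\ \ \mathcal Bd-V(\mathcal Bd-K)\big),\qquad V\in\partial\Pi(\bar M). \tag{14}
$$

For the QSDP, the generalized equation (5) is its own linearization. Replacing its left-hand side by $\delta=(U,u,E)\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ gives

$$
\mathcal QX+C-\mathcal A^*y-S=U,\qquad \mathcal AX-b=u,\qquad (X+E,S)\text{ is complementary},
$$

or equivalently

$$
F(X+E,y,S)=(U+\mathcal QE,\ u+\mathcal AE,\ 0). \tag{15}
$$

*Strong regularity* [16] of $\bar z$ thus means that, for all small $\delta$, equation (15) has exactly one solution in some fixed neighborhood of $\bar z$, and that this solution is Lipschitz in $\delta$.

## 3 Local Duality and Strong Regularity

### 3.1 The Nonconvex Case

We first check that the dual SSOSC is the SSOSC of the dual problem, so that (8) may be read in either sense. This is [15, Thm. 3.1], and the computation goes back to Fujiwara, Han and Mangasarian [9].

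**Proposition 3.1** *Let $\bar z$ be a KKT triple of (1), and regard (2) as the minimization of $-L$. Then $\bar z$ is a KKT point of (2) with multipliers $(0,\bar X)$. The SSOSC (12) for problem (2) holds there if and only if the dual SSOSC holds at $\bar z$.*

**Proof.** With these multipliers, the Lagrangian of (2) is $-L(z)-\langle\bar X,S\rangle$. Its gradient $(-\nabla_xL,\ h,\ g-\bar X)$ vanishes at $\bar z$, and $(\bar S,\bar X)$ is complementary. This proves the first claim.

The Hessian form at $(d,\eta,K)$ is $2\langle d,w\rangle-\langle d,\mathcal Qd\rangle$, where $w=\mathcal A^*\eta+\mathcal B^*K$. The linearized equality constraint is $\mathcal Qd=w$. Hence the SSOSC for (2) reads

$$
\langle d,\mathcal Qd\rangle+\Upsilon_d(K)>0\quad\text{whenever}\quad(d,\eta,K)\ne0,\quad\mathcal Qd=w,\quad K\in\mathcal L_d .
$$

The case $(\eta,K)=0$ forces $\mathcal Q$ to be nonsingular. For nonsingular $\mathcal Q$, the substitution $d=\mathcal Q^{-1}w$ turns the condition into (13). $\square$

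Lemma 2.3 gives the relations between the SSOSC and nondegeneracy found in [15, Sec. 3.1].

**Proposition 3.2** *Let $\bar z$ be a KKT triple of (1).*

*(i) The primal SSOSC implies dual nondegeneracy. The converse holds if $\langle d,\mathcal Qd\rangle>0$ for every $d\in\operatorname{app}(\bar y,\bar S)$ with $\mathcal Qd\ne0$.*

*(ii) The dual SSOSC implies primal and dual nondegeneracy, and it implies that $\mathcal Q^{-1}$ is positive definite on $\{\mathcal A^*\eta+\mathcal B^*K\mid\bar XK=0\}$. Conversely, primal nondegeneracy and $\mathcal Q\succ0$ imply the dual SSOSC.*

**Proof.** (i) By Lemma 2.3, the solutions of the system in (D) are exactly the $d\in\operatorname{app}(\bar y,\bar S)$ with $\mathcal Qd=0$ and $\Upsilon_p(\mathcal Bd)=0$. The form in (12) vanishes at these $d$. Under the extra hypothesis, it is positive at all other $d\in\operatorname{app}(\bar y,\bar S)$.

(ii) Assume the dual SSOSC. Then (D) holds because $\mathcal Q$ is nonsingular. If $(\eta,K)\ne0$ and $\bar XK=0$, Lemma 2.3 and (13) give $\langle w,\mathcal Q^{-1}w\rangle>0$. This is the asserted definiteness. It also shows that $w\ne0$, which is (P).

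Conversely, let $\mathcal Q\succ0$. Both terms in (13) are then nonnegative. By Lemma 2.3, they vanish together only if $w=0$ and $\bar XK=0$, which (P) excludes. $\square$

### 3.2 The Convex Case

**Theorem 3.3** *The equivalences (7) and (8) hold at every KKT triple of the convex QSDP (3).*

**Proof.** Since $\mathcal Q\succeq0$, we have $\langle d,\mathcal Qd\rangle>0$ whenever $\mathcal Qd\ne0$, and $\mathcal Q$ is nonsingular exactly when $\mathcal Q\succ0$. Apply Proposition 3.2. $\square$

The next lemma is all that we need to know about the elements of $\partial\Pi$.

**Lemma 3.4** *Let $(\bar X,\bar S)$ be complementary, let $\bar M=\bar X-\bar S$, and choose $c$ with $\bar X,\bar S\prec cI$. If $V\in\partial\Pi(\bar M)$ and $H,K\in\mathcal S^n$ satisfy $H=V(H-K)$, then*

$$
\|H\bar S\|^2+\|\bar XK\|^2+c^2\langle H,K\rangle\le0. \tag{16}
$$

**Proof.** If $0\preceq Y,Z\preceq cI$, then $Y^2\preceq cY$ and $Z^2\preceq cZ$, so

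$$
\|YZ\|^2=\langle Y^2,Z^2\rangle\le c^2\langle Y,Z\rangle .
$$

For complementary pairs $(X,S)$ and $(X',S')$ with eigenvalues at most $c$, this gives

$$
\begin{aligned}
\|(X'-X)S\|^2+\|X(S'-S)\|^2&=\|X'S\|^2+\|XS'\|^2\\
&\le c^2\big(\langle X',S\rangle+\langle X,S'\rangle\big)=-c^2\langle X'-X,\ S'-S\rangle ,
\end{aligned}
$$

which is (10).

Fix $G:=H-K$, and let $M$ be a point near $\bar M$ at which $\Pi$ is differentiable. For small $t$, apply (10) to

$$
X=\Pi(M),\quad S=X-M,\qquad X'=\Pi(M+tG),\quad S'=X'-(M+tG).
$$

Dividing by $t^2$ and letting $t\to0$, we find that $Y=\mathcal J\Pi(M)G$ satisfies

$$
\|YS\|^2+\|X(Y-G)\|^2+c^2\langle Y,Y-G\rangle\le0 .
$$

As $M\to\bar M$, we have $(X,S)\to(\bar X,\bar S)$. Hence the function

$$
\varphi(Y):=\|Y\bar S\|^2+\|\bar X(Y-G)\|^2+c^2\langle Y,Y-G\rangle
$$

satisfies $\varphi(V'G)\le0$ for all $V'\in\partial_B\Pi(\bar M)$. Since $\varphi$ is convex, the same holds for all $V'\in\partial\Pi(\bar M)$. In particular $\varphi(H)=\varphi(VG)\le0$, which is (16). $\square$

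The necessity of nondegeneracy, both for strong regularity and for the nonsingularity of $\partial_BF$, comes from a single construction.

**Proposition 3.5** *Let $\bar z$ be a KKT triple of (3) at which primal or dual nondegeneracy fails. Then $\bar z$ is not strongly regular, and $\partial_BF(\bar z)$ contains a singular element.*

**Proof.** We choose directions $v\ne0$ and $e$ in one of two ways.

- If (D) fails, take $H\ne0$ with $\mathcal QH=0$, $\mathcal AH=0$, $H\bar S=0$ and $\|H\|\le1$. Put $v:=(H,0,0)$ and $e:=(R_{\bar S},0,0)$.
- Otherwise (P) fails. Take $(\eta,K)\ne0$ with $\mathcal A^*\eta+K=0$, $\bar XK=0$ and $\|K\|\le1$. Put $v:=(0,\eta,K)$ and $e:=(0,0,R_{\bar X})$.

Let $z_t:=\bar z+te$ for $t>0$, and let $|s|\le t$. The matrix components of $z_t+sv$ are, respectively,

$$
(\bar X+tR_{\bar S}+sH,\ \bar S)\qquad\text{or}\qquad(\bar X,\ \bar S+tR_{\bar X}+sK).
$$

By (11) they form a complementary pair, so the third component of $F(z_t+sv)$ is zero. The first two components do not depend on $s$, by the choice of $v$. Therefore

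$$
F(z_t+sv)=F(z_t)=:(U_t,u_t,0)\qquad\text{for }|s|\le t. \tag{17}
$$

Thus (15) has a whole segment of solutions for $\delta=(U_t,u_t,0)$. As $t\downarrow0$, this perturbation tends to zero and the segment shrinks to $\bar z$. So $\bar z$ is not strongly regular.

The matrix components $(X,S)$ of $z_t$ satisfy $X+S\succ0$, because $Z+tR_Z\succ0$ for every $Z\succeq0$. Since $(X-S)^2=(X+S)^2$, the matrix $X-S$ is nonsingular, and $F$ is differentiable at $z_t$. By (17), $\mathcal JF(z_t)v=0$. These Jacobians are bounded, so they have a cluster point $W\in\partial_BF(\bar z)$ as $t\downarrow0$. It satisfies $Wv=0$. $\square$

We can now prove the main theorem.

**Theorem 3.6** (Qi [15, Thm. 3.14]) *For a KKT triple $\bar z=(\bar X,\bar y,\bar S)$ of the convex QSDP (3), the following are equivalent.*

*(i) $\bar z$ is a strongly regular solution of (5).*

*(ii) The primal SSOSC and primal nondegeneracy hold.*

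*(iii) Every element of $\partial F(\bar z)$ is nonsingular.*

*(iv) Primal and dual nondegeneracy hold.*

*(v) Every element of $\partial_BF(\bar z)$ is nonsingular.*

**Proof.** Theorem 3.3 gives (ii) $\Leftrightarrow$ (iv), and (iii) $\Rightarrow$ (v) is trivial. By Proposition 3.5, each of (i) and (v) implies (iv). Two implications remain.

(iv) $\Rightarrow$ (iii). Let $W\in\partial F(\bar z)$ and $W(H,\eta,K)=0$. By (14), there is $V\in\partial\Pi(\bar M)$ such that

$$
\mathcal QH=\mathcal A^*\eta+K,\qquad\mathcal AH=0,\qquad H=V(H-K).
$$

The first two equations give $\langle H,K\rangle=\langle H,\mathcal QH\rangle$, so Lemma 3.4 yields

$$
\|H\bar S\|^2+\|\bar XK\|^2+c^2\langle H,\mathcal QH\rangle\le0 .
$$

Since $\mathcal Q\succeq0$, we obtain $H\bar S=0$, $\bar XK=0$ and $\mathcal QH=0$. Now (D) gives $H=0$, and (P) gives $(\eta,K)=0$.

(iii) $\Rightarrow$ (i). By Theorem 2.4, $F$ is injective on a ball of some radius $2r$ about $\bar z$ and has a Lipschitz local inverse near $0$. For small $\delta=(U,u,E)$, equation (15) therefore has exactly one solution within distance $r$ of $\bar z$, namely

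$$
F^{-1}(U+\mathcal QE,\ u+\mathcal AE,\ 0)-(E,0,0).
$$

This solution is Lipschitz in $\delta$. $\square$

Taking $\mathcal Q=0$ recovers the corresponding equivalences of Chan and Sun [3] for linear SDP.

## 4 Comparison with Earlier Proofs

In [15], the equivalence of (i), (ii) and (iii) is quoted from Sun [17, Thm. 4.1]. Sun proves (ii) $\Rightarrow$ (iii) from the block description of $\partial\Pi$ in [14], through an estimate of the sigma term. He proves (i) $\Rightarrow$ (ii) through the uniform second-order growth condition and the second-order optimality theory of [2]. For (v) $\Rightarrow$ (iv), Qi follows [3, Prop. 17]: he selects two elements of $\partial_B\Pi$ from the block description and analyzes each in turn. Lemma 3.4 replaces the first of these three arguments, and Proposition 3.5 replaces the other two.

Later work is broader in scope and uses comparable machinery. Feng, Ding and Li [8] study the nonsingularity of individual Jacobians by means of the same block description. Mordukhovich, Nghia and Rockafellar [13] characterize strong regularity at local minimizers through the coderivative of the normal cone map. Chen, Chen, Sun and Zhang [4] use an explicit formula for this coderivative. Gfrerer and Outrata [10] give criteria for composite problems in terms of subspace containing derivatives, which remain to be evaluated for a particular cone. Cui, Hoheisel, Nghia and Sun [6] obtain stability criteria for convex problems in which, as in (D), no curvature of the nonsmooth term appears, but they derive them from [13]. We know of no earlier proof of Theorem 3.6 that avoids both derivative formulas for the cone and second-order perturbation theory.

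Several of our ingredients are borrowed.

- The kernel forms (P) and (D), and the description of the zeros of the sigma terms, appear in [15]. For linear SDP the kernel forms are due to [1].
- The use of Clarke's theorem for (iii) $\Rightarrow$ (i) follows [17].
- Moving to a nearby strictly complementary point is a known device [2, 17]. It also underlies the two special Jacobians of [3].
- Bounding products of semidefinite matrices by their inner products is customary in work on SDP error bounds. See [7], and see [11, Ex. 4.4] for such a use of the identity $-\langle X'-X,S'-S\rangle=\langle X',S\rangle+\langle X,S'\rangle$ with one pair fixed at the solution.

What Lemma 3.4 adds is that both pairs may move, and that the resulting condition on the Jacobian is closed and convex.

The nearest relative of Lemma 3.4 is Sun's estimate [17, Prop. 2.3], which contains the exact sigma term and is needed for nonconvex problems. Theorem 3.6 does not use it, but our method proves it as well.

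**Proposition 4.1** *Under the assumptions of Lemma 3.4, $H\in\mathcal L_p$ and $\langle H,K\rangle+\Upsilon_p(H)\le0$.*

**Proof.** Fix $\varepsilon>0$. Let $(X,S)$ and $(X',S')$ be complementary, and put $\Delta:=X'-X$. From $X'\succeq X'(X'+\varepsilon I)^{-1}X'$ and $X'SX'=\Delta S\Delta$ we get

$$
\langle X',S\rangle\ge\langle S,\Delta(X'+\varepsilon I)^{-1}\Delta\rangle .
$$

Adding the same inequality with the two pairs exchanged gives

$$
\langle\Delta,S'-S\rangle+\langle S,\Delta(X'+\varepsilon I)^{-1}\Delta\rangle+\langle S',\Delta(X+\varepsilon I)^{-1}\Delta\rangle\le0 .
$$

Use this in place of (10) in the proof of Lemma 3.4, with the convex function

$$
\varphi(Y):=\langle Y,Y-G\rangle+2\|(\bar X+\varepsilon I)^{-1/2}Y\bar S^{1/2}\|^2 .
$$

The conclusion is $\langle H,K\rangle+2\langle\bar S,H(\bar X+\varepsilon I)^{-1}H\rangle\le0$. Now

$$
(\bar X+\varepsilon I)^{-1}=\varepsilon^{-1}R_{\bar X}+\bar X^\dagger+O(\varepsilon).
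$$

Letting $\varepsilon\downarrow0$ first forces $R_{\bar X}H\bar S^{1/2}=0$, that is, $H\in\mathcal L_p$. It then gives the stated inequality. $\square$

## 5 Conclusion

For the convex QSDP, the equivalence between nondegeneracy, strong regularity and the nonsingularity of both generalized Jacobians rests on two elementary facts. When (P) and (D) hold, inequality (10) rules out a kernel for every element of Clarke's Jacobian, and Clarke's theorem gives strong regularity. When either fails, the KKT map is constant on segments arbitrarily close to the solution. The second-order conditions enter only through the signs and zeros of the sigma terms, which also yield the dualities (7) and (8).

## References

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming 77 (1997), pp. 111–128.

[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

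[3] Z.X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim. 19 (2008), pp. 370–396.

[4] L. Chen, R. Chen, D. Sun and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv:2408.08232.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[6] Y. Cui, T. Hoheisel, T.T.A. Nghia and D. Sun, *Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates*, arXiv:2409.13118.

[7] L. Ding and M. Udell, *A strict complementarity approach to error bound and sensitivity of solution of conic programs*, arXiv:2012.00183.

[8] F. Feng, C. Ding and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814.

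[9] O. Fujiwara, S.-P. Han and O.L. Mangasarian, *Local duality of nonlinear programs*, SIAM J. Control Optim. 22 (1984), pp. 162–169.

[10] H. Gfrerer and J.V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684.

[11] X. Jiang, *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, arXiv:2607.08035.

[12] L. Kong, L. Tunçel and N. Xiu, *Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming*, J. Optim. Theory Appl. 148 (2011), pp. 364–389.

[13] B.S. Mordukhovich, T.T.A. Nghia and R.T. Rockafellar, *Full stability in finite-dimensional optimization*, Math. Oper. Res. 40 (2015), pp. 226–252.

[14] J.-S. Pang, D. Sun and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Math. Oper. Res. 28 (2003), pp. 39–63.

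[15] H. Qi, *Local duality of nonlinear semidefinite programming*, Math. Oper. Res. 34 (2009), pp. 124–141. Statement numbers refer to the manuscript revised January 6, 2008.

[16] S.M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. 5 (1980), pp. 43–62.

[17] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res. 31 (2006), pp. 761–776.
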